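\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb,amsmath,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Det}{\mathrm{Det}_{M}}
\newcommand{\Pf}{\mathrm{Pf}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the zeros of a quaternion Gaussian power series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

\begin{quotation}
We study the zeros, in the unit ball of $\mathbb{R}^4$, of the power series
in a quaternion variable with independent standard quaternion Gaussian
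coefficients. We compute all their correlation functions in terms of a
Pfaffian and the Moore-Dyson determinant of the Szeg\H{o} kernel, and we show
that the zeros are not a Pfaffian point field. On the other hand, the
parameters of the Blaschke factors of the series, split off in order of
increasing modulus, do form a Pfaffian field. We prove that the series is
almost surely the renormalized non-commutative product of these factors, up
to a constant unit quaternion. In particular, the zeros determine the series
up to this constant.
\end{quotation}

\section{Introduction}

The zeros of a Gaussian random function can seldom be described exactly. The
best known exception is the power series with independent standard complex
Gaussian coefficients. Peres and Vir\'ag \cite{PV} proved that its zeros are
the determinantal field with the Bergman kernel, and that they determine the
modulus of the series. For real Gaussian coefficients, the real zeros and the
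complex zeros form Pfaffian fields (Forrester \cite{F10}, Matsumoto and Shirai
\cite{MS}). For complex Gaussian matrix coefficients, the zeros of the
determinant are again determinantal (Krishnapur \cite{Kr}).

In his study of Pfaffian fields by means of quaternion determinants, Kargin
\cite[Example 4]{Ka} proposed a Bergman kernel on the unit ball of the
quaternions, and compared it with the kernel of Peres and Vir\'ag. No random
function appears on the quaternion side of this comparison, although there is
an obvious candidate:
\begin{equation}\label{def_f}
f(q)=\sum_{k=0}^{\infty}q^{k}a_{k},\qquad |q|<1 .
\end{equation}
Here $q$ is a real quaternion, and the $a_k$ are independent
\emph{standard quaternion Gaussians}, that is, real quaternions whose four
coordinates are independent $N(0,1/4)$ variables. We will see that the zero
set $\Z$ of $f$ is almost surely a discrete subset of the four-dimensional
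ball.

What is the law of $\Z$, and is it Pfaffian for some kernel? We answer both
questions below. We begin with notation.

Let $\HH$ be the real quaternions, $\HH_{\mathbb C}$ the complexified
quaternions, and $q^{\ast}$ the quaternion conjugate of $q$. Let $\BB$ be the
open unit ball of $\HH$ with Lebesgue measure $dq$, let $\DD$ be the open
complex unit disc, and let $\DD_+$ be its open upper half. A non-real
$q\in\BB$ can be written uniquely as $x+yI$, where $x$ is real, $y>0$, and $I$
belongs to the sphere $\mathbb S$ of purely imaginary unit quaternions. We call
$\lambda=x+iy\in\DD_+$ the \emph{class} of $q$, and $I$ its \emph{direction}.
The quaternions of class $\lambda$ form a two-dimensional sphere $[\lambda]$,
which is a conjugacy class. We have $dq=y^2\,dx\,dy\,dI$.

\begin{definition}
A random point field in $\BB$ has \emph{correlation functions} $R_n$ if, for
every measurable $H\geq0$, the expected sum of $H$ over ordered $n$-tuples of
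distinct points of the field equals $\int_{\BB^n}HR_n$. The field is
\emph{Pfaffian} if, for all $n$ and almost everywhere,
\[
R_n(q_1,\ldots,q_n)=\Det\big(K(q_i,q_j)\big)_{i,j=1}^n ,
\]
where $K$ is an $\HH_{\mathbb C}$-valued kernel which is self-dual,
$K(q,p)=K(p,q)^{\ast}$, and $\Det$ is the Moore-Dyson determinant.
\end{definition}

It is equivalent to ask that $R_n$ be the Pfaffian of a skew-symmetric
$2\times2$ matrix kernel; see \cite{Ka}. Other background measures give
nothing new for a field that has correlation functions with respect to $dq$,
because a density can be absorbed in the kernel.

Three functions enter the answer. For $z,w\in\DD$, and for $p,q\in\BB$ of
classes $\lambda,\mu$, put
\begin{gather*}
\kappa(z,w)=\frac{z-w}{1-zw}
\left(\frac{1}{(1-z^2)(1-w^2)}+\frac{1}{2(1-zw)^2}\right),\\
S(p,q)=\sum_{k=0}^\infty p^k(q^{\ast})^k,\qquad
\delta(p,q)=\left|\frac{(\lambda-\mu)(\lambda-\overline\mu)}
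{(1-\lambda\mu)(1-\lambda\overline\mu)}\right|^2 .
\end{gather*}
Thus $S(p,q)=\E f(p)f(q)^{\ast}$ is the quaternion Szeg\H{o} kernel. If $q_j$
has class $\lambda_j=x_j+iy_j$, let
$(z_1,\ldots,z_{2n})=(\lambda_1,\overline\lambda_1,\ldots,\lambda_n,
\overline\lambda_n)$ and
\begin{equation}\label{def_P}
P_n(q_1,\ldots,q_n)=\prod_{j=1}^n
\frac{2(1-|\lambda_j|^2)}{i\pi^2y_j|1-\lambda_j^2|^2}\cdot
\Pf\big(\kappa(z_a,z_b)\big)_{a,b=1}^{2n}.
\end{equation}

\begin{theorem}\label{thm_correlations}
Almost surely, $\Z$ is locally finite in $\BB$, and its points are non-real
and have distinct moduli. For non-real $q_1,\ldots,q_n$ with distinct classes,
the correlation functions of $\Z$ are
\begin{equation}\label{formula_R}
R_n(q_1,\ldots,q_n)=P_n(q_1,\ldots,q_n)\,
\frac{\prod_{i<j}\delta(q_i,q_j)}
{\prod_j(1-|q_j|^2)^2\,\big[\Det\big(S(q_i,q_j)\big)\big]^2}.
\end{equation}
\end{theorem}

The factor $P_n$ depends only on the classes. For fixed classes, the fraction
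is a probability density with respect to $n$ independent uniform directions,
and it describes how the directions of the zeros interact. So a quaternion
determinant does occur, but in the denominator. This cannot be repaired by a
different choice of kernel.

\begin{theorem}\label{thm_not_pfaffian}
There is no self-dual kernel $K$ such that
$R_4=\Det(K(q_i,q_j))_{i,j=1}^4$ almost everywhere. In particular, $\Z$ is not
a Pfaffian point field.
\end{theorem}

Nevertheless, there is a Pfaffian field in $\BB$ attached to $f$. Over the
quaternions, the zeros of a product are not the zeros of its factors, and it
is the factors that turn out to be Pfaffian.

Let $\A$ be the algebra of series $h=\sum z^kh_k$ with $h_k\in\HH$ and radius
of convergence at least $1$, where $z$ commutes with the coefficients.
Products of series are always taken in $\A$. Evaluation at $z\in\DD$ is a
homomorphism to $\HH_{\mathbb C}$, whereas the evaluation $h(q)=\sum q^kh_k$
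at $q\in\BB$ is not multiplicative. Convergence in $\A$ means locally uniform
convergence in $\DD$; it implies locally uniform convergence in $\BB$. We put
$h^{\ast}=\sum z^kh_k^{\ast}$. The \emph{norm} $Nh=hh^{\ast}$ is the sum of the
squares of the four coordinates of $h$. It has real coefficients, and
$N(hg)=Nh\,Ng$. The \emph{Blaschke factor} of a point $p\in[\lambda]$ and its
norm are
\[
b_p=|p|\,(1-zp^{-1})(1-zp^{\ast})^{-1},\qquad
Nb_p=\frac{(z-\lambda)(z-\overline\lambda)}
{(1-z\lambda)(1-z\overline\lambda)} .
\]
Given non-real points $q_1,q_2,\ldots$ with distinct classes, define
\begin{equation}\label{def_p}
B_0=1,\qquad p_k=B_{k-1}(q_k)^{-1}\,q_k\,B_{k-1}(q_k),\qquad
B_k=B_{k-1}b_{p_k}.
\end{equation}
Then $p_k$ has the same class as $q_k$, and the zeros of
$B_n=b_{p_1}\cdots b_{p_n}$ are exactly $q_1,\ldots,q_n$. (See Appendix
\ref{app_series}.)

\begin{theorem}\label{thm_factors}
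Almost surely $\Z$ is infinite. List its points so that $|q_1|<|q_2|<\cdots$,
and define $p_k$ by (\ref{def_p}). Conditionally on all the classes, the
directions of $p_1,p_2,\ldots$ are independent and uniform on $\mathbb S$. The
set $\{p_k\}$ is a Pfaffian point field in $\BB$ with correlation functions
$P_n$.
\end{theorem}

The zeros are too dense to satisfy the Blaschke condition, and $B_n$ tends to
zero. However, after a deterministic rescaling, $B_n$ recovers the whole
series.

\begin{theorem}\label{thm_product}
Let $p_k$ be as in Theorem \ref{thm_factors}, let $u=a_0/|a_0|$, and let
$\gamma$ be Euler's constant. Then, almost surely,
\[
f=\lim_{n\to\infty}\;c\sqrt{n}\;b_{p_1}b_{p_2}\cdots b_{p_n}\,u
\quad\text{in }\A,\qquad c=\Big(\tfrac12e^{3/2-\gamma}\Big)^{1/2}.
\]
The unit quaternion $u$ is uniformly distributed and independent of $\Z$.
\end{theorem}

Thus $\Z$ determines $f$ up to the right factor $u$. Read in the other
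direction, the theorem constructs a sequence of independent Gaussians from a
planar Pfaffian field and independent uniform points on spheres. It also
gives the conditional intensity of $\Z$.

\begin{corollary}\label{cor_intensity}
For every measurable $H\geq0$,
\[
\E\sum_{q\in\Z}H(q,\Z\setminus\{q\})=\E\int_\BB H(q,\Z)\,
\frac{4\,|Nf(q)|^4}{\pi^2|1-q^2|^2\,|f(q)|^4}\,dq ,
\]
and the fraction is a function of $q$ and $\Z$. The law of $\Z$ with one point
deleted, or with an independent uniform point of $\BB$ added, is absolutely
continuous with respect to the law of $\Z$.
\end{corollary}

The last assertion is a quaternion version of the tolerance theorem of Holroyd
and Soo \cite{HS} for the complex series.

The closest earlier results concern the classes alone. The classes of the
zeros are the zeros in $\DD_+$ of $Nf$, which is the determinant of $f$ in the
$2\times2$ matrix representation. Their correlation functions
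$P_n\prod_j4\pi y_j^2$ are the large size limits of those for a Haar unitary
quaternion matrix with one row and one column removed, an ensemble studied by
Forrester \cite{F16} and by Khoruzhenko and Lysychkin \cite{KL}. This is the
link between truncations and power series found in \cite{Kr} and used in
\cite{F10}, and we claim no novelty for the law of the classes. That law
describes two of the four coordinates of each zero. To our knowledge, the law
of the directions, and hence of $\Z$, has not been determined before.

Theorem \ref{thm_product} is modelled on the reconstruction theorem of
\cite{PV}. Fang, Guo, Hou and Zhou \cite{FGHZ} recently realized the
hyperbolic determinantal fields, for all positive parameters, by limits of
normalized scalar Blaschke products. In the scalar case, the modulus of an
analytic function determines it up to a constant. In our case the norm leaves
open a factor $h$ with $Nh=1$, and such factors form an infinite-dimensional
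group. We show that this factor is constant by an exact second moment identity
(Lemma \ref{lem_sum_rule}).

Our proofs do not use random matrices. We borrow from \cite{PV} the idea that
conditioning on a zero amounts to multiplying by a Blaschke factor, and the
use of Jensen's formula for reconstruction.

Section \ref{sec_identity} states the Pfaffian identity behind
(\ref{def_P}). Theorem \ref{thm_correlations} is proved in Section
\ref{sec_correlations}, Theorem \ref{thm_not_pfaffian} in Section
\ref{sec_not}, and the remaining results in Section \ref{sec_product}. Section
\ref{sec_example} looks at the first two correlation functions. The appendices
collect the algebra of quaternion series and prove the Pfaffian identity.

\section{A Borchardt-type formula}\label{sec_identity}

The proof in \cite{PV} rests on Borchardt's identity for the permanent of a
Cauchy matrix. The proof in \cite{MS} rests on a Pfaffian-Hafnian identity of
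Ishikawa, Kawamuko and Okada \cite{IKO}. We need a quaternion counterpart.

\begin{theorem}\label{thm_identity}
For $z_1,\ldots,z_{2n}\in\DD$,
\[
\prod_{a<b}\frac{z_a-z_b}{1-z_az_b}\;\E\prod_{a=1}^{2n}Nf(z_a)
=\Pf\big(\kappa(z_a,z_b)\big)_{a,b=1}^{2n}.
\]
\end{theorem}

We prove this in Appendix \ref{app_identity}. Put
\[
W(p)=\frac{4}{\pi^2|1-p^2|^2}.
\]

\begin{corollary}\label{cor_identity}
If $p_1,\ldots,p_n$ have classes $\lambda_1,\ldots,\lambda_n$, then
\[
P_n(p_1,\ldots,p_n)=\prod_jW(p_j)\prod_{i<j}\delta(p_i,p_j)\;
\E\prod_j|Nf(\lambda_j)|^2 .
\]
In particular, $P_n>0$ if the classes are distinct.
\end{corollary}

\textbf{Proof:} Take $z_{2j-1}=\lambda_j$ and $z_{2j}=\overline\lambda_j$. The
product over $a<b$ becomes
$\prod_j\frac{2iy_j}{1-|\lambda_j|^2}\prod_{i<j}\delta(p_i,p_j)$, and
$Nf(\overline\lambda)=\overline{Nf(\lambda)}$. $\square$

\section{Correlation functions of the zeros}\label{sec_correlations}

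For non-real $p\in\BB$, let $e_p=(1-|p|^2)^{1/2}(1-zp^{\ast})^{-1}$. Note that
$e_p(p)=(1-|p|^2)^{-1/2}$.

\begin{lemma}\label{lem_split}
If $a$ is a standard quaternion Gaussian independent of $f$, then $e_pa+b_pf$
has the same law as $f$.
\end{lemma}

\textbf{Proof:} Let $I$ be the direction of $p$, and let $J\in\mathbb S$ be
orthogonal to $I$. Then $f=f_1+f_2J$, where $f_1,f_2$ are independent series
with i.i.d.\ circular Gaussian coefficients in the complex field
$\mathbb R+\mathbb RI$. The series $e_p,b_p,zb_p,z^2b_p,\ldots$ form an
orthonormal basis of the Hardy space over this field. Using this basis instead
of $1,z,z^2,\ldots$ does not change the law of $f_1$ or $f_2$. $\square$

Call $(p_1,\ldots,p_n)$ a \emph{chain} with \emph{remainder} $g$ if
$f=b_{p_1}\cdots b_{p_n}g$ with $g\in\A$.

\begin{proposition}\label{prop_chains}
Almost surely, all zeros of $Nf$ in $\DD$ are simple and non-real. For every
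measurable $H\geq0$,
\begin{multline}\label{formula_chains}
\E\sum_{\mathrm{chains}}H(p_1,\ldots,p_n,g)\\
=\int_{\BB^n}\prod_jW(p_j)\prod_{i<j}\delta(p_i,p_j)\;
\E\Big[H(p_1,\ldots,p_n,f)\prod_j|Nf(\lambda_j)|^2\Big]dp_1\cdots dp_n ,
\end{multline}
where $\lambda_j$ is the class of $p_j$.
\end{proposition}

\textbf{Proof:} Let $\phi(a)=4\pi^{-2}e^{-2|a|^2}$ be the density of $a_0$,
and let $J_h(p)$ be the absolute value of the Jacobian of $h:\BB\to\HH$ at
$p$. The map $p\mapsto a_0-f(p)$ does not depend on $a_0$, and its fibre over
$a_0$ is $\Z$. The area formula for this map gives the Kac-Rice formula
\begin{equation}\label{kac_rice}
\E\sum_{p\in\Z}G(p,f)=\int_\BB
\E\big[\phi(a_0-f(p))\,J_f(p)\,G(p,f-f(p))\big]dp
\end{equation}
for measurable $G\geq0$. In particular, almost surely no zero $p$ is real or
has $J_f(p)=0$. Since $Nf(t)=|f(t)|^2$ for real $t$, the norm has no real
zeros. If $Nf(\lambda)=0$ with $\lambda\in\DD_+$, then by Lemma
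\ref{lem_algebra} we have $f=(z-p)h$ with $p\in[\lambda]$ and
$|Nh(\lambda)|^2=J_f(p)\neq0$. Hence $\lambda$ is a simple zero of
$Nf=(z-\lambda)(z-\overline\lambda)Nh$.

Fix a non-real $p$ and a bounded continuous function $\Psi$ on $\A$. The
measure $\E[\Psi(f-f(p));\,f(p)\in dv]$ has the continuous density
$\E[\phi(v+a_0-f(p))\Psi(f-f(p))]$. Lemma \ref{lem_split} gives a second
continuous density, because the value of $e_pa+b_pf$ at $p$ is
$(1-|p|^2)^{-1/2}a$. Comparing the two at $v=0$, we get
\[
\E\big[\phi(a_0-f(p))\Psi(f-f(p))\big]
=4\pi^{-2}(1-|p|^2)^2\,\E\Psi(b_pf).
\]
This is an equality of measures on $\A$, so it extends to all measurable
$\Psi\geq0$. By Lemma \ref{lem_algebra}(d),
\[
J_{b_pf}(p)=\frac{|Nf(\lambda)|^2}{|1-\lambda^2|^2(1-|\lambda|^2)^2}.
\]
Substituting in (\ref{kac_rice}), we obtain (\ref{formula_chains}) for $n=1$.

A chain of length $n$ is a chain of length $n-1$ followed by a zero $p_n$ of
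its remainder. To pass from $n-1$ to $n$, apply (\ref{formula_chains}) for
$n-1$, write
$|Nf(\lambda_i)|^2=\delta(p_i,p_n)\,|N(b_{p_n}^{-1}f)(\lambda_i)|^2$, and
apply the case $n=1$ to the sum over $p_n$. $\square$

The weight in (\ref{formula_chains}) does not involve the directions. They
enter only when we pass from chains to zeros.

\begin{lemma}\label{lem_szego}
For non-real $q_1,\ldots,q_n$ with distinct classes, and $B_k$ defined by
(\ref{def_p}),
\[
\Det\big(S(q_i,q_j)\big)_{i,j=1}^n
=\prod_{k=1}^n\frac{|B_{k-1}(q_k)|^2}{1-|q_k|^2}.
\]
\end{lemma}

\textbf{Proof:} By repeated use of Lemma \ref{lem_split}, $f$ has the law of
$\sum_{k=1}^nB_{k-1}e_{p_k}a_k'+B_nf$, with independent standard Gaussians
$a_k'$. Since $B_k(q_i)=0$ for $i\leq k$, the covariance matrix $S(q_i,q_j)$
equals $LL^{\ast}$, where $L_{ik}=(B_{k-1}e_{p_k})(q_i)$ is triangular. By
Lemma \ref{lem_algebra}(a), $L_{kk}=B_{k-1}(q_k)e_{p_k}(p_k)$. Finally,
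$\Det(LL^{\ast})$ is the Study determinant of $L^{\ast}$ (see
\cite[Appendix A]{Ka}), which is $\prod_k|L_{kk}|^2$. $\square$

\textbf{Proof of Theorem \ref{thm_correlations}:} By Proposition
\ref{prop_chains} and Lemma \ref{lem_algebra}(b), taking the class is a
bijection from $\Z$ to the zeros of $Nf$ in $\DD_+$. Hence $\Z$ is locally
finite.

Suppose that $f=B_{k-1}g$. The zeros of $Ng$ in $\DD_+$ are simple, and they
are those zeros of $Nf$ that have not been used in $B_{k-1}$. By Lemma
\ref{lem_algebra}(a,b), the zeros of $g$ are the points
$B_{k-1}(q)^{-1}qB_{k-1}(q)$, where $q$ runs over the points of $\Z$ in these
classes. Therefore (\ref{def_p}) is a bijection from ordered $n$-tuples of
distinct zeros to chains of length $n$.

By Proposition \ref{prop_chains} and Corollary \ref{cor_identity}, the chains
have intensity $P_n$. The map (\ref{def_p}) preserves the classes, and $p_k$
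depends only on $q_1,\ldots,q_k$. By Lemma \ref{lem_algebra}(c), it is a
diffeomorphism of $[\lambda_1]\times\cdots\times[\lambda_n]$ with Jacobian
\[
\prod_{k=1}^n\frac{|NB_{k-1}(\lambda_k)|^2}{|B_{k-1}(q_k)|^4}
=\frac{\prod_{i<j}\delta(q_i,q_j)}{\prod_k|B_{k-1}(q_k)|^4}.
\]
By Lemma \ref{lem_szego}, this is the fraction in (\ref{formula_R}), and the
formula follows by a change of variables. The moduli are almost surely
distinct because $\{|q_1|=|q_2|\}$ is a null set in $\BB^2$. $\square$

\section{Non-existence of a kernel}\label{sec_not}

\textbf{Proof of Theorem \ref{thm_not_pfaffian}:} Suppose that $K$ exists.
Take $n=100$, so that $\binom n3>1+16n^2$. Fix $q_1,\ldots,q_n$ and a class
$\lambda=x+iy$. For each three-element set $T\subset\{1,\ldots,n\}$, let
$q_T=(q_j)_{j\in T}$ and consider the function
\[
r_T(I)=R_4(q_T,q),\qquad q=x+yI,\quad I\in\mathbb S .
\]
For almost all choices of $q_1,\ldots,q_n,\lambda$, every $r_T$ is almost
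everywhere equal to the corresponding determinant of $K$. In each term of this
determinant, $q$ occurs either in the single scalar entry $K(q,q)$, or in
exactly two entries $K(q,q_i)$ and $K(q_j,q)=K(q,q_j)^{\ast}$. Hence all $r_T$
lie in the complex span of $K(q,q)$ and of the pairwise products of the $4n$
coordinates of $K(q,q_1),\ldots,K(q,q_n)$. This span has dimension at most
$1+16n^2$. We get a contradiction by showing that, for almost all choices, the
$r_T$ are linearly independent.

Let $B_T$ be the Blaschke product (\ref{def_p}) with zeros $q_T$. By
(\ref{formula_R}) and Lemma \ref{lem_szego}, $r_T$ is a positive constant
times $|B_T(x+yI)|^{-4}$. We have $B_T(x+yI)=\alpha+I\beta$, where the
quaternions $\alpha,\beta$ do not depend on $I$. So $|B_T(x+yI)|^2$ is a
positive affine function of $I\in\mathbb S$, and
\[
r_T(I)=C_T\,(1-\langle\xi_T,I\rangle)^{-2},\qquad C_T>0,\quad
\xi_T\in\mathbb R^3,\quad|\xi_T|<1 .
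\]
The vector $\xi_T$ is a real-analytic function of $q_T$ on the connected open
set where the points are non-real and their classes differ from each other and
from $\lambda$. It is symmetric in the three points, since $R_4$ is symmetric.
It is rotated when the three points are conjugated by the same quaternion.

If the three points have a common direction $I$, then $B_T$ is an ordinary
Blaschke product on $\mathbb R+\mathbb RI$ with zeros in the upper half-disc.
In this case $|B_T(x+yI)|<|B_T(x-yI)|$, and $\xi_T\neq0$. It follows that
$\xi_T$ is not constant and, by symmetry, that it depends on each of the three
points. By analyticity, for almost all choices the vectors $\xi_T$ are
non-zero and distinct.

A linear relation among the $r_T$ would extend from $\mathbb S$ to the complex
quadric $I_1^2+I_2^2+I_3^2=1$. The plane $\langle\xi_T,I\rangle=1$ cuts this
quadric in a non-degenerate conic, and each of the other planes meets the
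conic in at most two points. So there is a point at which $r_T$ alone has a
pole, and the coefficient of $r_T$ in the relation must vanish. $\square$

\section{The product formula}\label{sec_product}

In this section $\lambda_k$ are the classes of the zeros in order of
increasing modulus, and integrals over $\DD_+$ are with respect to area. For
$\lambda=x+iy=\varrho e^{i\theta}$ we write
\[
\eta=1-|\lambda|^2,\qquad m=|1-\lambda^2|,\qquad\text{so that}\quad
m^2=\eta^2+4y^2 .
\]
The function $m^{-3/2}$ is integrable on $\DD_+$. By Proposition
\ref{prop_chains}, the field $\{\lambda_k\}$ has correlation functions
$\rho_n=P_n\prod_j4\pi y_j^2$. In particular,
\begin{equation}\label{rho1}
\rho_1=\frac2\pi\Big(\frac1{\eta^2}+\frac1{m^2}-\frac{2\eta^2}{m^4}\Big)
=\frac{2}{\pi\eta^2}+O(m^{-2}).
\end{equation}
We will use the following bound for the error term:
\begin{equation}\label{error_term}
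\eps\int_{\eta>\eps}m^{-2}\leq\eps^{1/2}\int m^{-3/2}=O(\eps^{1/2}).
\end{equation}

\subsection{The factors}

\begin{lemma}\label{lem_variance}
Let $\varphi$ be a measurable function on $\DD_+$ that vanishes near the unit
circle and satisfies $|\varphi|\leq\min(\eta,\eps)$. Then
$\Var\sum_k\varphi(\lambda_k)\leq C\eps$, with an absolute constant $C$.
\end{lemma}

\textbf{Proof:} Primes will refer to a second point $\lambda'$. Expanding the
$4\times4$ Pfaffian, we find
\[
\rho_2(\lambda,\lambda')-\rho_1(\lambda)\rho_1(\lambda')
=\frac{64\,yy'\eta\eta'}{\pi^2(mm')^2}
\Big(|\kappa(\lambda,\lambda')|^2-|\kappa(\lambda,\overline{\lambda'})|^2\Big).
\]
The identity $(z-w)^2=(1-zw)^2-(1-z^2)(1-w^2)$ shows that
\[
|\kappa(\lambda,w)|^2\leq mm'\big((mm')^{-1}+|1-\lambda w|^{-2}\big)^3
\qquad\text{for }w=\lambda',\ \overline{\lambda'}.
\]
Put $D=|1-\lambda\overline{\lambda'}|$. Since $D\leq|1-\lambda\lambda'|$ and
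$4yy'\leq mm'$, we get
\[
|\rho_2(\lambda,\lambda')-\rho_1(\lambda)\rho_1(\lambda')|
\leq C\eta\eta'\big((mm')^{-3}+D^{-6}\big).
\]
Moreover, $D\geq\max(\eta/2,\eta'/2,|\lambda-\lambda'|)$, so the integral of
$\eta'D^{-6}$ over $\lambda'$ is at most $C\eta^{-3}$. We use
$2|\varphi(\lambda)\varphi(\lambda')|\leq|\varphi(\lambda)|^2+
|\varphi(\lambda')|^2$ in the term with $D^{-6}$, and obtain
\[
\Var\sum_k\varphi(\lambda_k)\leq C\int|\varphi|^2\eta^{-2}
+C\Big(\int|\varphi|\,\eta\,m^{-3}\Big)^2 .
\]
The first integral is at most $C\int_0^1\min(1,\eps^2/\eta^2)\,d\eta=O(\eps)$.
The second is at most $\eps^{1/2}\int m^{-3/2}$, because
$|\varphi|\leq(\eps\eta)^{1/2}$ and $\eta\leq m$. $\square$

Let $n(\eps)$ be the number of $k$ with $\eta_k>\eps$. By (\ref{rho1}) and
(\ref{error_term}), the mean of $\eps n(\eps)$ tends to $1$, and by the lemma
its variance is $O(\eps)$. Hence $\eps n(\eps)\to1$ almost surely along
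$\eps_j=j^{-2}$, and by monotonicity as $\eps\to0$. Consequently, almost
surely,
\begin{equation}\label{lln}
k\eta_k\to1\quad(k\to\infty),\qquad
\sum_{k:\ \eps_{j+1}<\eta_k\leq\eps_j}\eta_k\to0\quad(j\to\infty).
\end{equation}

From now on, $p_k$ are as in Theorem \ref{thm_factors}, $I_k$ is the direction
of $p_k$, and $f=B_ng_n$.

\textbf{Proof of Theorem \ref{thm_factors}:} We have just seen that $\Z$ is
infinite. Among all chains of length $n$, ours is singled out by the condition
that the moduli increase and are smaller than the moduli of all zeros of $Ng$.
Include the indicator of this condition in $H$ in (\ref{formula_chains}).
Neither this indicator nor the weight depends on the directions. Therefore
\begin{equation}\label{independence}
I_1,\ldots,I_n\text{ are i.i.d.\ uniform and independent of }
(\lambda_1,\ldots,\lambda_n,g_n).
\end{equation}
Since $g_n$ determines the remaining classes, this proves the claim about
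directions. Independent uniform directions turn the correlation functions
$\rho_n$ into $\rho_n/\prod_j4\pi y_j^2=P_n$. These are the Pfaffians of a
skew-symmetric $2\times2$ matrix kernel, as one sees by absorbing the product
in (\ref{def_P}) in the rows and columns. $\square$

\subsection{Convergence}

\begin{lemma}\label{lem_convergence}
Almost surely, $\sqrt n\,B_n$ converges in $\A$ to a series $F$. The series
$NF$ has no real zeros, and $F(0)>0$.
\end{lemma}

\textbf{Proof:} If $p$ has class $\lambda=\varrho e^{i\theta}$ and direction
$I$, then for $|z|<\varrho$ we have
$b_p=e^{\alpha_\lambda}(\cos\beta_\lambda+I\sin\beta_\lambda)$ and
$Nb_p=e^{2\alpha_\lambda}$, where
\begin{equation}\label{alpha_beta}
\begin{split}
\alpha_\lambda(z)&=\log\varrho-\sum_{l\geq1}\frac{z^l}{l}
(\varrho^{-l}-\varrho^l)\cos l\theta,\\
\beta_\lambda(z)&=\sum_{l\geq1}\frac{z^l}{l}(\varrho^{-l}-\varrho^l)
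\sin l\theta .
\end{split}
\end{equation}
Fix $R<1$. Since $\varrho^{-l}-\varrho^l\leq l\eta\varrho^{-l}$, there are
$R'\in(R,1)$ and $C$ such that
$|\alpha_\lambda|,|\beta_\lambda|\leq C\eta\leq1$ for $|z|\leq R$ and
$|\lambda|\geq R'$. Let $k_0$ be the first index with $|\lambda_k|\geq R'$,
and let $\mathcal H$ be the space of square integrable functions on the circle
$|z|=R$. For analytic functions, convergence in $\mathcal H$ implies locally
uniform convergence in $|z|<R$.

Let $X_\eps=\sum_{k_0\leq k\leq n(\eps)}\alpha_{\lambda_k}$. Apply Lemma
\ref{lem_variance} to the increments of $X_\eps(z)$. It shows that
$X_\eps-\E X_\eps$ converges in $\mathcal H$ in mean square, with mean square
error $O(\eps)$. So it converges almost surely along $\eps_j$, and by
(\ref{lln}) as $\eps\to0$.

To compute $\E X_\eps$ we use (\ref{rho1}). The term $2/(\pi\eta^2)$ does not
depend on $\theta$, so it contributes
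\[
\frac12\int_{R'^2}^{1-\eps}\frac{\log s}{(1-s)^2}\,ds
=\tfrac12\log\eps+\mathrm{const}+o(1).
\]
The contribution of the error term converges uniformly in $|z|\leq R$, because
$\eta m^{-2}$ is integrable. Taking $\eps=\eta_{n+1}$ and using (\ref{lln}),
we conclude that $\sqrt n\prod_{k=k_0}^n\exp\alpha_{\lambda_k}$ converges
almost surely to a function without zeros in $|z|<R$.

Now condition on the classes. By (\ref{lln}), $\sum\eta_k^2<\infty$, and so
$\prod_{k\geq k_0}\cos\beta_{\lambda_k}$ converges uniformly. By Theorem
\ref{thm_factors}, the ordered products
\[
M_n=\prod_{k=k_0}^n\big(1+I_k\tan\beta_{\lambda_k}\big)
\]
form a martingale in $\mathcal H$. In the Euclidean norm of
$\HH_{\mathbb C}=\mathbb C^4$, the conditional second moment of $M_n(z)$ is
$\prod_{k=k_0}^n(1+|\tan\beta_{\lambda_k}(z)|^2)$. This is bounded uniformly
in $n$ and $|z|\leq R$, so $M_n$ converges almost surely.

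Since $R$ is arbitrary, $F$ exists. The function $NF=\lim nNB_n$ vanishes only
at the points $\lambda_k,\overline\lambda_k$, by what we proved about the
factors $\exp\alpha_{\lambda_k}$. Finally, $F(0)$ is non-zero and is a limit
of positive numbers. $\square$

\subsection{Identification of the limit}

\begin{lemma}\label{lem_norm}
Almost surely, $Nf=c^2NF$.
\end{lemma}

\textbf{Proof:} Let $r^2=1-\eps$, and put
\[
Y_\eps(\theta)=\log|\eps Nf(re^{i\theta})|,\qquad
\widehat Y_\eps(l)=\frac1\pi\int_0^\pi Y_\eps(\theta)\cos l\theta\,d\theta .
\]
The four coordinates of $\sqrt\eps f(re^{i\theta})$ are i.i.d.\
complex-valued Gaussians. Up to a deterministic phase, this vector has the law
of $\sigma_1G_1+i\sigma_2G_2$, where $G_1,G_2$ are independent standard
Gaussian vectors in $\mathbb R^4$, $\sigma_1\geq\sigma_2\geq0$, and
$\sigma_1^2+\sigma_2^2=1/4$. In this representation
$|\eps Nf|\geq\big|\sigma_1^2|G_1|^2-\sigma_2^2|G_2|^2\big|$, and $|G_1|^2$
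has a bounded density. So $\mathbb P(|\eps Nf|<t)\leq Ct$ and
$\E|\eps Nf|\leq1$. Hence every moment of $Y_\eps(\theta)$ is bounded
uniformly in $\eps$ and $\theta$.

Each coordinate of $f$ has covariance $\frac14(1-zw)^{-1}$. It follows that,
for distinct $\theta,\theta'\in(0,\pi)$, the vectors
$\sqrt\eps f(re^{i\theta})$ and $\sqrt\eps f(re^{i\theta'})$ converge in law
to independent circular Gaussian vectors. The limit law of
$\eps Nf(re^{i\theta})$ is that of $\frac12\det G$, where $G$ is a $2\times2$
matrix of independent standard complex Gaussians. Here $|\det G|^2$ is a
product of independent Gamma variables with parameters $1$ and $2$, so that
$\E\log|\det G|=\frac12-\gamma$. By uniform integrability,
$\E Y_\eps(\theta)\to\frac12-\gamma-\log2$, and the covariance of
$Y_\eps(\theta)$ and $Y_\eps(\theta')$ tends to zero. By dominated
convergence, we have in mean square
\begin{equation}\label{fourier}
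\widehat Y_\eps(0)\to\tfrac12-\gamma-\log2,\qquad
\widehat Y_\eps(l)\to0\quad(l\geq1).
\end{equation}

Let $d_l(\eps)$ be the Taylor coefficients at $0$ of
$\log(\eps Nf/NB_{n(\eps)})$. They converge almost surely to those of
$\log(Nf/NF)$. The Poisson-Jensen formula for $Nf$ in the disc $|z|<r$,
together with (\ref{alpha_beta}), gives
\begin{align*}
d_0(\eps)&=\widehat Y_\eps(0)-n(\eps)\log(1-\eps),\\
d_l(\eps)&=2r^{-l}\widehat Y_\eps(l)+\frac2l\,(r^{-2l}-1)
\sum_{k\leq n(\eps)}\mathrm{Re}\,\lambda_k^l\qquad(l\geq1).
\end{align*}
The last term has variance $O(\eps)$ by Lemma \ref{lem_variance}, and mean
$O(\eps^{1/2})$ by (\ref{rho1}) and (\ref{error_term}). So (\ref{fourier})
shows that, in probability, $d_l(\eps)\to0$ for $l\geq1$ and
$d_0(\eps)\to\frac32-\gamma-\log2=\log c^2$. $\square$

It remains to exclude a non-constant factor with constant norm. For a real
$t\in(-1,1)$ and a function $g$ with $g(t)\neq0$, define the
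\emph{angular velocity}
\[
\omega_t(g)=\mathrm{Im}\big(g'(t)g(t)^{-1}\big)\in\mathbb R^3 .
\]
The next lemma says that the Blaschke factors account for all of the angular
velocity of $f$.

\begin{lemma}\label{lem_sum_rule}
For every $t\in(-1,1)$, we have $\E|\omega_t(g_n)|^2\to0$ as $n\to\infty$.
\end{lemma}

\textbf{Proof:} If $p$ has class $\lambda$ and direction $I$, then
$\omega_t(b_p)=\tau_t(\lambda)I$. Here $\tau_t(\lambda)$ is the imaginary part
of the logarithmic derivative at $t$ of the ordinary Blaschke factor with zero
$\lambda$. From $g_{k-1}=b_{p_k}g_k$ we get
\[
\omega_t(g_{k-1})=\tau_t(\lambda_k)I_k
+b_{p_k}(t)\,\omega_t(g_k)\,b_{p_k}(t)^{-1}.
\]
Since $b_{p_k}(t)$ commutes with $I_k$, it follows that
$|\omega_t(g_{k-1})|=|\tau_t(\lambda_k)I_k+\omega_t(g_k)|$. Square this and
average over $I_k$. The cross term vanishes by (\ref{independence}), and so
\[
\E|\omega_t(g_{k-1})|^2=\E\,\tau_t(\lambda_k)^2+\E|\omega_t(g_k)|^2 .
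\]
It is therefore enough to prove that
\begin{equation}\label{sum_rule}
\E|\omega_t(f)|^2=\E\sum_{k=1}^\infty\tau_t(\lambda_k)^2<\infty .
\end{equation}

First let $t=0$. The left side is
$\E|\mathrm{Im}(a_1a_0^{-1})|^2=\frac34\E|a_0|^{-2}=\frac32$. On the right,
$\tau_0(\lambda)=(\varrho^{-1}-\varrho)\sin\theta$ by (\ref{alpha_beta}). Put
$s=\varrho^2$, so that $m^2=1-2s\cos2\theta+s^2$. The averages of
$m^{-2}\sin^2\theta$ and $m^{-4}\sin^2\theta$ over $\theta\in(0,\pi)$ are
$\frac1{2(1+s)}$ and $\frac1{2(1-s)(1+s)^3}$. Hence (\ref{rho1}) gives
\begin{align*}
\int\tau_0^2\rho_1
&=\frac12\int_0^1\Big(1+\frac{(1-s)^2}{1+s}-\frac{2(1-s)^3}{(1+s)^3}\Big)
\frac{ds}{s}\\
&=\frac12\int_0^1\Big(1+\frac{8(1-s)}{(1+s)^3}\Big)ds=\frac32 .
\end{align*}

For general $t$, let $\psi(z)=(z+t)/(1+tz)$. The series
$\widetilde f=\sqrt{\psi'}\,(f\circ\psi)$ has the same covariance as $f$, and
hence the same law. The classes of its zeros are $\psi^{-1}(\lambda_k)$. By
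the chain rule, $\omega_0(\widetilde f)=(1-t^2)\omega_t(f)$. Likewise
$\tau_0(\psi^{-1}(\lambda))=(1-t^2)\tau_t(\lambda)$, because an ordinary
Blaschke factor composed with $\psi$ is a constant times a Blaschke factor. So
(\ref{sum_rule}) follows from the case $t=0$ applied to $\widetilde f$.
$\square$

\textbf{Proof of Theorem \ref{thm_product}:} For real $t$, let
$h(t)=F(t)^{-1}f(t)$. By Lemma \ref{lem_convergence}, $g_n(t)/\sqrt n$ and its
derivative converge almost surely to $h(t)$ and $h'(t)$. Hence
$\omega_t(g_n)\to\omega_t(h)$. By Lemma \ref{lem_sum_rule}, almost surely the
imaginary part of $h'h^{-1}$ vanishes at all rational $t$, and therefore
everywhere. The real part vanishes as well, since $|h(t)|=c$ by Lemma
\ref{lem_norm}. So $h$ is constant. Since $F(0)>0$, the constant is $cu$, and
$f=cFu$.

For a fixed unit quaternion $v$, the series $fv$ has the same law and the same
zeros as $f$. Hence $(\Z,uv)$ has the law of $(\Z,u)$, which proves the last
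assertion. $\square$

\textbf{Proof of Corollary \ref{cor_intensity}:} The map $h\mapsto h^{\ast}$
reverses products, preserves $N$ and the law of $f$, and sends $b_p$ to
$b_{p^{\ast}}$. So (\ref{formula_chains}) with $n=1$ also holds for the sum
over factorizations $f=gb_p$, and there is exactly one such factorization for
the class of each $q\in\Z$. By Lemma \ref{lem_algebra}(a,b), the zero set of
$g$ is $\Z\setminus\{q\}$, and $p=g(q)^{-1}qg(q)$. On the right side of
(\ref{formula_chains}), we change the variable from $p$ to $q$ by Lemma
\ref{lem_algebra}(c). This gives the stated formula. By Theorem
\ref{thm_product}, $Nf$ and $|f(q)|$ are determined by $\Z$.

Let $\mathcal N$ be a null set for the law of $\Z$. For
$H(q,\Z)=\mathbf 1_{\mathcal N}(\Z)$ the right side vanishes, which gives the
claim about deletion. For $H(q,\Z)=\mathbf 1_{\mathcal N}(\Z\cup\{q\})$ the
left side vanishes. The fraction is positive almost everywhere, and this gives
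the claim about insertion. $\square$

\section{Example: the first two correlation functions}\label{sec_example}

For $n=1$, Theorem \ref{thm_correlations} gives the density of zeros,
\[
R_1(q)=\frac{2}{\pi^2}\,
\frac{|1-q^2|^2+2(1-|q|^2)^2}{|1-q^2|^4\,(1-|q|^2)^2}.
\]
On the real axis this equals $6\pi^{-2}(1-q^2)^{-4}$. Along every other radius
it grows only as $(1-|q|^2)^{-2}$.

For $n=2$, Corollary \ref{cor_identity} and Lemma \ref{lem_szego} give
\[
R_2(q_1,q_2)=W(q_1)W(q_2)\,\frac{\delta(q_1,q_2)^2}{|b_{q_1}(q_2)|^4}\,
\E|Nf(\lambda_1)Nf(\lambda_2)|^2 .
\]
If $q_2$ approaches a point of $[\lambda_1]$ other than $q_1$, then $R_2$
vanishes like $|\lambda_1-\lambda_2|^4$. If $q_2$ has the same direction as
$q_1$, then the fraction equals
$|\lambda_1-\overline\lambda_2|^4/|1-\lambda_1\lambda_2|^4$, and $R_2$ has a
positive limit as $q_2\to q_1$. Thus a zero repels the others from the rest of
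its conjugacy sphere, even at a distance, but the pair correlation does not
vanish at short range within its own complex plane.

\appendix

\section{Quaternion power series}\label{app_series}

Parts (a) and (b) of the following lemma are standard in the theory of slice
regular functions; see \cite{GSS,Bo}, and see \cite{ACS} for quaternion
Blaschke products. We include a proof that gives (c) and (d) as well.

\begin{lemma}\label{lem_algebra}
Let $h,g\in\A$, $\lambda\in\DD_+$, and $p,q\in[\lambda]$.

(a) If $h(q)=0$, then $(hg)(q)=0$. Otherwise
$(hg)(q)=h(q)\,g\big(h(q)^{-1}qh(q)\big)$. Moreover, $h(p)=0$ if and only if
$h\in(z-p)\A=b_p\A$.

(b) The series $h$ has a zero in $[\lambda]$ if and only if $Nh(\lambda)=0$.
This zero is unique if $\lambda$ is a simple zero of $Nh$.

(c) If $Nh(\lambda)\neq0$, then $q\mapsto h(q)^{-1}qh(q)$ is a diffeomorphism
of $[\lambda]$ with Jacobian $|Nh(\lambda)|^2/|h(q)|^4$.

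(d) The Jacobian at $p$ of the map $\BB\to\HH$ defined by the series $(z-p)h$
is $|Nh(\lambda)|^2$.
\end{lemma}

\textbf{Proof:} We have $(hg)(q)=\sum_lq^lh(q)g_l$. Also
$h=h(p)+(z-p)\widetilde h$, where
$\widetilde h_k=\sum_{l>k}p^{l-k-1}h_l$. This proves (a).

For the rest of the proof, identify $\mathbb C$ with
$\mathbb R+\mathbb R\mathbf i\subset\HH$. Left multiplication makes $\HH$ a
two-dimensional complex vector space. Define linear maps
$A(z)v=\sum_kz^kvh_k$. For real $z$, this is right multiplication by $h(z)$,
which has determinant $|h(z)|^2$. Hence $\det A(z)=Nh(z)$ on $\DD$. Write
$A=A(\lambda)$. The Hopf map $v\mapsto v^{-1}\lambda v$ identifies the complex
projective line with $[\lambda]$, and
\[
h(v^{-1}\lambda v)=v^{-1}(Av).
\]
So the zeros of $h$ in $[\lambda]$ are the lines in the kernel of $A$. If
there are two such lines, then $A=0$, and $\det A(z)$ has a multiple zero at
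$\lambda$. This proves (b).

The map in (c) sends $v^{-1}\lambda v$ to $(Av)^{-1}\lambda(Av)$. It is the
projective transformation defined by $A$, and its Jacobian for the spherical
area is $|\det A|^2|v|^4/|Av|^4$.

In (d), the map is $q\mapsto\sum q^k(q-p)h_k$. Its differential at
$p=v^{-1}\lambda v$ is $w\mapsto\sum p^kwh_k=v^{-1}A(vw)$, which has real
determinant $|\det A|^2$. $\square$

\section{Proof of Theorem \protect\ref{thm_identity}}\label{app_identity}

The notation of this appendix is local. By analyticity we may take real
$z_j=(x_j-1)/(x_j+1)$ with $x_j>0$. Then
\[
\frac{z_i-z_j}{1-z_iz_j}=\frac{x_i-x_j}{x_i+x_j},
\]
and the Gaussian vectors $\xi_j=\sqrt8\,f(z_j)/(1+x_j)\in\mathbb R^4$ have
covariances $\E\xi_i^a\xi_j^b=\delta_{ab}/(x_i+x_j)$. Write
$\langle\cdot\rangle$ for the expectation of a polynomial in the $\xi_j$. By
Wick's formula it is a rational function of the $x_j$, and all identities
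below are identities between rational functions. For even $m$, put
\[
F_m=\prod_{i<j}\frac{x_i-x_j}{x_i+x_j}\,
\Big\langle\prod_{j=1}^m|\xi_j|^2\Big\rangle .
\]
In particular,
\[
F_2=\frac{x_1-x_2}{x_1+x_2}\Big(\frac4{x_1x_2}+\frac8{(x_1+x_2)^2}\Big),
\]
and $\kappa(z_1,z_2)=(1+x_1)^2(1+x_2)^2F_2/64$. So we have to prove that
$F_m=\Pf(F_2(x_i,x_j))$.

The main step is the following claim:
\begin{equation}\label{claim}
F_m-F_2(x_1,x_2)F_{m-2}(x_3,\ldots,x_m)\text{ has no pole along }x_1+x_2=0 .
\end{equation}
The Pfaffian has the same property, by expansion along its first row. Given
(\ref{claim}), induction on $m$ shows that the difference
$F_m-\Pf(F_2(x_i,x_j))$ has no pole along $x_1+x_2=0$. The difference is
antisymmetric, so it has no pole along any $x_i+x_j=0$. It is homogeneous of
degree $-m$, and its only other possible poles are simple poles along $x_j=0$.
Hence it is a constant multiple of $1/(x_1\cdots x_m)$, and antisymmetry
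forces the constant to be zero.

To prove (\ref{claim}), set $x_1=t+\eps/2$ and $x_2=-t+\eps/2$, with
$t,x_3,\ldots,x_m$ generic. From now on $i,j\geq3$. Define
\[
\Phi=\prod_i|\xi_i|^2,\qquad u_i=\frac1{x_i+t},\qquad v_i=\frac1{x_i-t},
\qquad\sigma=\sum_i(u_i+v_i).
\]
Taking logarithms, we see that
\[
\prod_i\frac{(x_1-x_i)(x_2-x_i)}{(x_1+x_i)(x_2+x_i)}
=\prod_i\frac{(1-\eps u_i/2)(1-\eps v_i/2)}{(1+\eps u_i/2)(1+\eps v_i/2)}
=e^{-\eps\sigma}+O(\eps^3).
\]
It is therefore enough to show that
\begin{equation}\label{goal}
\big\langle|\xi_1|^2|\xi_2|^2\Phi\big\rangle
=\Big(\frac4{x_1x_2}+\frac8{\eps^2}+\frac{8\sigma}{\eps}+4\sigma^2\Big)
\langle\Phi\rangle+O(\eps).
\end{equation}

Let $\partial_i^a=\partial/\partial\xi_i^a$. For a sequence
$\alpha=(\alpha_i)$, let $\nabla_\alpha$ be the vector operator with
components $\nabla_\alpha^a=\sum_i\alpha_i\partial_i^a$. Define the symmetric
bilinear form
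\[
Q(\alpha,\beta)=\langle\nabla_\alpha\cdot\nabla_\beta\,\Phi\rangle .
\]
Sequences are multiplied termwise. For $k=1,2$, let $D_k$ be $\nabla_\alpha$
with $\alpha_i=1/(x_k+x_i)$. We sort the Wick pairings by the number of pairs
that join $\xi_1$ to $\xi_2$, and get
\[
\big\langle|\xi_1|^2|\xi_2|^2\Phi\big\rangle
=\Big\langle\Big[\Big(\frac2{x_1}+D_1^2\Big)\Big(\frac2{x_2}+D_2^2\Big)
+\frac4\eps\,D_1\cdot D_2+\frac8{\eps^2}\Big]\Phi\Big\rangle .
\]
Here $D_1=\nabla_u-\frac\eps2\nabla_{u^2}+O(\eps^2)$ and
$D_2=\nabla_v-\frac\eps2\nabla_{v^2}+O(\eps^2)$. So (\ref{goal}) amounts to
the two identities
\begin{align}
Q(u,v)&=2\sigma\langle\Phi\rangle,\label{order1}\\
\langle\nabla_u^2\nabla_v^2\Phi\rangle&=4\sigma^2\langle\Phi\rangle
+2Q(u^2,v)+2Q(u,v^2)-\frac2t\big(Q(v,v)-Q(u,u)\big).\label{order0}
\end{align}

The Cauchy form of the covariance enters through the relation
$u_iv_j=(u_i+v_j)/(x_i+x_j)$. We combine it with Gaussian integration by parts,
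$\langle\xi_i^a\Psi\rangle=\sum_j\langle\partial_j^a\Psi\rangle/(x_i+x_j)$.
For every polynomial $\Psi$ in $\xi_3,\ldots,\xi_m$, this gives
\[
\langle\nabla_u^a\nabla_v^b\Psi\rangle
=\Big\langle\sum_i\big(u_i\xi_i^b\partial_i^a+v_i\xi_i^a\partial_i^b\big)
\Psi\Big\rangle .
\]
Let $s=u+v$ and $d=u-v$. The trace and the antisymmetric part of this identity
are
\begin{align}
\langle\nabla_u\cdot\nabla_v\Psi\rangle&=\langle L\Psi\rangle,
&L&=\sum_{i,a}s_i\xi_i^a\partial_i^a,\label{trace}\\
\langle(\nabla_u^a\nabla_v^b-\nabla_u^b\nabla_v^a)\Psi\rangle
&=\langle L^{ab}\Psi\rangle,
&L^{ab}&=\sum_id_i(\xi_i^b\partial_i^a-\xi_i^a\partial_i^b).\label{skew}
\end{align}
The polynomial $\Phi$ is homogeneous of degree $2$ and rotation invariant in
each $\xi_i$. Hence $L\Phi=2\sigma\Phi$ and $L^{ab}\Phi=0$. Taking $\Psi=\Phi$
in (\ref{trace}), we obtain (\ref{order1}).

Next take $\Psi=\nabla_u\cdot\nabla_v\Phi$ in (\ref{trace}). Since
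$[L,\nabla_\alpha]=-\nabla_{s\alpha}$, we get
\begin{equation}\label{part1}
\langle(\nabla_u\cdot\nabla_v)^2\Phi\rangle
=4\sigma^2\langle\Phi\rangle-Q(su,v)-Q(u,sv).
\end{equation}
Finally, take $\Psi=\nabla_u^a\nabla_v^b\Phi$ in (\ref{skew}), and sum over
$a$ and $b$. Because the dimension is $4$,
\[
\sum_a[L^{ab},\nabla_u^a]=3\nabla_{du}^b,\qquad
\sum_b[L^{ab},\nabla_v^b]=-3\nabla_{dv}^a ,
\]
and therefore
\begin{equation}\label{part2}
\big\langle\big(\nabla_u^2\nabla_v^2-(\nabla_u\cdot\nabla_v)^2\big)\Phi
\big\rangle=3Q(du,v)-3Q(u,dv).
\end{equation}
The sum of (\ref{part1}) and (\ref{part2}) is
\[
\langle\nabla_u^2\nabla_v^2\Phi\rangle=4\sigma^2\langle\Phi\rangle
+2Q(u^2,v)+2Q(u,v^2)-4Q(uv,u+v).
\]
Since $uv=(v-u)/(2t)$, this is (\ref{order0}). Thus (\ref{claim}) holds, and
the theorem is proved. $\square$

\end{document}
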